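# Short Proofs for Inverse-Probability-Weighted Wavelet Estimators of Regression Derivatives Under Sequentially Missing-at-Random Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouzebda and Didi (2026) state an integrated risk bound, an almost-sure uniform rate and a pointwise central limit theorem for an inverse-probability-weighted wavelet estimator based on a stationary ergodic sample. We derive all three from one decomposition of the empirical coefficients, with no truncated estimator, covering argument or higher-order martingale moment inequality. We use the positivity, moment, conditional-density, bandwidth and propensity-rate hypotheses of that paper, several in weakened form, together with three provisos that its proofs use but its statements omit. First, responses must be missing at random given the past as well as the current observation. Second, uniform consistency requires the uniform bound to tend to zero. Third, the central limit theorem requires the sum of the squared conditional means of its summands to tend to zero. We show that this last condition is necessary and sufficient, and that it holds when the conditional densities are uniformly bounded near the point. Counterexamples show that each proviso repairs a statement that is false as printed.

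**Keywords:** wavelet estimators; regression derivatives; missing at random; stationary ergodic processes; martingale differences

**MSC:** 62G08; 62G20; 60G42; 60F05

## 1. Introduction

The slope and curvature of a regression surface are often of more interest than its level. Linear wavelet estimators suit such quantities, because integration by parts moves the derivative onto the scaling function and turns each coefficient into an expectation. For independent data, the risk theory goes back to [2] for densities and to [3] for their derivatives. A general account is given in [4], and sharp uniform results in [5].

For dependent data, one may subtract from each summand its conditional mean given the past. This leaves a martingale and a predictable remainder governed by conditional densities. The device was used for linear processes in [6], for ergodic data in [7], and for wavelet estimators in [8,9]. When responses are missing at random (MAR) [10], inverse probability weights [11] remove the selection bias. Bouzebda and Didi [1] combine these ingredients in three principal theorems, of which we know no other proof. We keep their martingale decomposition and simplify what follows it.

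The first theorem bounds the integrated risk. In [1] it rests on a series of coefficient lemmas, Hölder's inequality and a Besov embedding. We sum over the coefficients before taking expectations, after which orthogonality is enough.

The second theorem gives a uniform rate. In [1] the error is split into three terms by truncation, one of these is split into three more by a covering, and Freedman's inequality is applied. We bound the supremum by the largest coefficient, a standard reduction on compact sets (see [5]). We then apply Markov's inequality to one positive product, which absorbs unbounded responses directly. This product is Catoni's device [12], in the supermartingale form of [13]; related inequalities appear in [14].

The third theorem gives asymptotic normality. The kernel envelopes, the Lyapunov estimate and the further truncation in [1] are replaced by a first-moment bound and one numerical inequality. As in [1], we finish with the classical martingale central limit theorem.

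The three theorems cannot be proved exactly as printed. We make the following corrections, each of which supplies a step used in [1].

1. The MAR condition (M.1) of [1] conditions only on the current observation, but the proofs also condition on the past; see its Equations (80) and (118). We assume this sequential form. Without it, Theorems 1 and 2 of [1] are false (Example 1).
2. The consistency clause of Theorem 2 needs the uniform bound to tend to zero. The printed hypotheses do not ensure this (Example 2).
3. The proof of Theorem 3 uses its Equation (117), which does not follow from the printed hypotheses (Example 3). We show that it is equivalent to the conclusion, so no weaker condition can replace it.

Section 2 defines the estimators, Section 3 states the results, and Section 4 records their limitations. Section 5 contains the complete proofs. Section 6 gives the counterexamples, on which the proofs do not depend.

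### Notation

Positive constants $C,c$ do not depend on $n$, $m$, $i$ or $k$. Constants implied by an almost-sure $O(\cdot)$ may be random. We write $\|\cdot\|_A$ for the supremum norm on $A$.

## 2. Mathematical Background

### 2.1. Besov Spaces

Let $\phi$ be the compactly supported scaling function of an $r_0$-regular orthonormal multiresolution analysis of $L_2(\mathbb R^d)$, with $r_0\ge1$. Thus $\phi$ is continuous and has bounded derivatives up to order $r_0$. Let $P_m$ be the orthogonal projection onto the span of $\phi_{m,k}=2^{md/2}\phi(2^m\cdot-k)$, $k\in\mathbb Z^d$.

If $g\in B_{s,2,q}$ with $0<s<r_0$, the wavelet characterization of Besov spaces [15] gives $\|(P_{j+1}-P_j)g\|_2\le C2^{-js}$. Hence

$$\|g-P_mg\|_2^2\le C2^{-2ms}.\tag{1}$$

### 2.2. The Estimators

Let $(X_i,Y_i,\delta_i)$ be strictly stationary and ergodic. The covariate $X_i$ takes values in $J\subset\mathbb R^d$ and has density $f$, and $\delta_i\in\{0,1\}$ indicates whether $Y_i$ is observed. Let $\rho(Y_1)$ be integrable. Fix a regular conditional law of $Y_1$ given $X_1=u$, such as the one given by the joint density in [1]. Let $m_\rho(u)$ and $m_{\rho,\eta}(u)$ be the means of $\rho(Y_1)$ and $|\rho(Y_1)|^\eta$ under this law. The target is the weak derivative

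$$g=\partial^\beta(m_\rho f)\in L_2(\mathbb R^d),\qquad|\beta|\le r_0.$$

Let $\mathcal F_i$ be generated by the first $i$ observations. Put $\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$ and $\mathbb E_{i-1}=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. As in [1], $X_i$ is assumed to have a jointly measurable conditional density $f_i$ given $\mathcal F_{i-1}$. Set

$$\bar f_n=\frac1n\sum_{i=1}^nf_i,\qquad\Delta_n=\bar f_n-f.$$

Let $m=m(n)\to\infty$ be deterministic nonnegative integers, and let $h=2^{-m}$. With $\pi$ the propensity score, put

$$\Phi=(-1)^{|\beta|}\partial^\beta\phi,\qquad W_i=\frac{\delta_i\rho(Y_i)}{\pi(X_i)},\qquad\xi_{ik}=W_i\,\Phi(X_i/h-k).$$

For a sequence $(c_k)_{k\in\mathbb Z^d}$, define

$$\mathcal T_n(c_k)(x)=\frac1{nh^{d+|\beta|}}\sum_kc_k\,\phi(x/h-k).\tag{2}$$

The oracle estimator of [1], its predictable version and the feasible estimator are

$$\tilde g_n=\mathcal T_n\Big(\sum_{i=1}^n\xi_{ik}\Big),\quad\bar g_n=\mathcal T_n\Big(\sum_{i=1}^n\mathbb E_{i-1}\xi_{ik}\Big),\quad\hat g_n=\mathcal T_n\Big(\sum_{i=1}^n\frac{\pi(X_i)}{\hat\pi_n(X_i)}\xi_{ik}\Big).\tag{3}$$

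In [1], $\hat\pi_n$ is a Nadaraya–Watson estimator. Here it may be any estimator of $\pi$.

The kernel $K(u,v)=\sum_k\phi(u-k)\Phi(v-k)$ equals $(-1)^{|\beta|}K^{(\beta)}$ in the notation of [1]. It is bounded and vanishes for $|u-v|>L$, where $L$ is a constant. Its energy is

$$\kappa(\theta)=\int K(\theta,\theta+v)^2dv=\sum_{k,l}\phi(\theta-k)\phi(\theta-l)\int\Phi(v-k)\Phi(v-l)\,dv,\tag{4}$$

which is continuous and $\mathbb Z^d$-periodic.

## 3. Assumptions and Main Results

The labels in square brackets refer to [1]. Apart from (A.1), each condition below is implied by those named after it.

**(A.1)** $\mathbb P(\delta_i=1\mid\mathcal F_{i-1},X_i,Y_i)=\pi(X_i)$, and $\pi\ge\pi_0>0$ on $J$. [Sequential form of M.1; M.2]

**(A.2)** $\mathbb E[\rho(Y_i)\mid\mathcal G_{i-1}]=m_\rho(X_i)$. [N.2(i)]

### 3.1. Integrated Risk

**(R.1)** $J$ is compact, $\mathbb E\rho^2(Y_1)<\infty$, and $g\in B_{s,2,q}$ with $0<s<r_0$. [C.3 with $p=2$, C.5, N.0]

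**(R.2)** For some $\nu>2$, $\ \sup_k\mathbb E\big|\int m_\rho\,(\partial^\beta\phi_{m,k})\,\Delta_n\big|^2\le C2^{2m(d/\nu+|\beta|)}/n$. [C.6]

**Theorem 1.** *Assume (A.1), (A.2), (R.1) and (R.2).*

*(i) The oracle estimator satisfies*

$$\mathbb E\|\tilde g_n-g\|_2^2\le C\Big\{\frac{2^{m(d+2d/\nu+2|\beta|)}}n+2^{-2ms}\Big\}.\tag{5}$$

*(ii) If $\nu\ge4$, then $d+2d/\nu$ may be replaced by $3d/2$. The choice $2^m\asymp n^{1/(2s+3d/2+2|\beta|)}$ then gives the rate $n^{-2s/(2s+3d/2+2|\beta|)}$.*

*(iii) If $\mathbb E\|\hat g_n-\tilde g_n\|_2^2$ is at most of the order of the bound in (i) or (ii), as it is under the corresponding hypothesis of [1], then $\hat g_n$ satisfies that bound.*

### 3.2. Uniform Convergence

Put $t_n=(\log n/(nh^d))^{1/2}$.

**(S.1)** For some $\nu>2$, $\ \mathbb E[|\rho(Y_i)|^\nu\mid\mathcal G_{i-1}]\le C$ for all $i$. [U.2]

**(S.2)** $f$ is bounded, and $\|\Delta_n\|_\infty=O(b_n)$ a.s., where $b_n\to0$. [U.3]

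**(S.3)** $t_n=O(n^{-1/\nu})$. [U.4]

**(S.4)** $\|\hat\pi_n-\pi\|_J=O(a_n)$ a.s., where $a_n\to0$. [U.4, U.5]

**Theorem 2.** *Assume (A.1), (A.2) and (S.1)–(S.4), and let $D\subset\operatorname{int}J$ be compact. Then*

$$\|\hat g_n-\mathbb E\tilde g_n\|_D=O\big((t_n+b_n+a_n)h^{-|\beta|}\big)\quad\text{a.s.}\tag{6}$$

*The term $a_n$ may be omitted if $a_n=o(t_n+b_n)$. If $(t_n+b_n+a_n)h^{-|\beta|}\to0$ and $\|P_mg-g\|_D\to0$, then $\|\hat g_n-g\|_D\to0$ a.s.*

**Remark 1.** Condition (U.4) of [1] asks for $T_n\uparrow\infty$ with $\sum_nnT_n^{-\nu}<\infty$ and $T_nt_n\to0$. By monotonicity, $n^2T_n^{-\nu}\to0$, so $t_n=o(n^{-2/\nu})$. This implies (S.3), and it also forces $\nu>4$. Condition (S.3) allows every $\nu>2$. Up to a logarithmic factor, it is the bandwidth condition of [16] for independent data. A similar balance is obtained in [17] for martingale kernel sums, by truncation and covering.

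### 3.3. Asymptotic Normality

Fix $x\in\operatorname{int}J$, and put $c_n=(nh^{d+2|\beta|})^{1/2}$.

**(G.1)** For $1\le\eta\le2$, $\ \mathbb E[|\rho(Y_i)|^\eta\mid\mathcal G_{i-1}]=m_{\rho,\eta}(X_i)$. The functions $m_{\rho,\eta}$, $\pi$ and $f$ are finite and continuous at $x$. [N.2(ii), CLT.2]

**(G.2)** $nh^d\to\infty$, and $\kappa(x/h)$ has a limit $\kappa_\infty$. [CLT.1, CLT.5]

**(G.3)** For every $M$, $\ \sup_{|v|\le M}|\Delta_n(x+hv)|\to0$ in probability. [CLT.3]

**(G.4)** $c_n(\bar g_n-P_mg)(x)\to0$ in probability, and $c_n(P_mg-g)(x)\to0$. [CLT.6, CLT.7]

**(G.5)** $(nh^d)^{1/2}\|\hat\pi_n-\pi\|_J\to0$ in probability. [CLT.8]

By (4), the limit in (G.2) exists both when the fractional part of $x/h$ converges and when $\kappa$ is constant. Define

$$\sigma^2=\frac{m_{\rho,2}(x)f(x)}{\pi(x)}\,\kappa_\infty,\qquad Q_n=\frac1{nh^d}\sum_{i=1}^n\big(\mathbb E_{i-1}[W_iK(x/h,X_i/h)]\big)^2.$$

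Equation (117) of [1] is the statement that $Q_n\to0$ in probability.

**Theorem 3.** *Assume (A.1) and (G.1)–(G.5), along the full sequence or along a subsequence. Then*

$$c_n\big(\hat g_n(x)-g(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)\tag{7}$$

*if and only if $Q_n\to0$ in probability, and in that case $\mathbb EQ_n\to0$. In particular, (7) holds if the $f_i$ are almost surely bounded on a neighborhood of $x$, uniformly in $i$.*

**Remark 2.** Suppose that the observations form a Markov chain of finite order, or that $\mathcal F_i$ is enlarged to the whole past, which changes no proof. The conditional laws of the $X_i$ are then identically distributed from some index on. Condition (CLT.3) of [1] includes the bound $\bar f_n\le C$ for large $n$. For one fixed large $n$, this bounds $f_1,\dots,f_n$ by $nC$, and hence bounds every $f_i$. In these cases $Q_n\to0$ follows from (A.1) and the hypotheses of [1].

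## 4. Concluding Remarks

Each theorem comes from one elementary estimate of the martingale part: orthogonality for the risk, a positive product for the supremum, and the conditional variance for the limit law.

The limitations of [1] remain. The resolution is deterministic. The stabilization conditions, the propensity rates and the feasible–oracle bound in Theorem 1(iii) are hypotheses, not consequences of ergodicity. All three theorems are proved only under the sequential condition (A.1).

## 5. Proofs

### 5.1. A Common Decomposition

By (A.1),

$$\mathbb E[W_i\mid\mathcal F_{i-1},X_i,Y_i]=\rho(Y_i),\qquad\mathbb E[W_i^2\mid\mathcal F_{i-1},X_i,Y_i]=\frac{\rho^2(Y_i)}{\pi(X_i)}.\tag{8}$$

The first identity and integration by parts give

$$\mathbb E\xi_{ik}=\int m_\rho(u)\Phi(u/h-k)f(u)\,du=h^{|\beta|}\int g(u)\phi(u/h-k)\,du.$$

Thus $\mathbb E\tilde g_n=P_mg$. Under (A.2), $\mathbb E_{i-1}\xi_{ik}$ is the first integral with $f_i$ in place of $f$. Therefore

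$$\tilde g_n-P_mg=\mathcal T_n(M_k+B_k),\tag{9}$$

where

$$M_k=\sum_{i=1}^n(\xi_{ik}-\mathbb E_{i-1}\xi_{ik}),\qquad B_k=n\int m_\rho(u)\Phi(u/h-k)\Delta_n(u)\,du.$$

For a compact set $D$, let $I_n$ be the set of the $O(h^{-d})$ indices $k$ for which $\phi(\cdot/h-k)$ does not vanish on all of $D$. Orthonormality and compact support give

$$\|\mathcal T_n(c_k)\|_2^2=\frac{\sum_kc_k^2}{n^2h^{d+2|\beta|}},\qquad\|\mathcal T_n(c_k)\|_D\le\frac{C\max_{k\in I_n}|c_k|}{nh^{d+|\beta|}}.\tag{10}$$

Finally, whenever $\|\hat\pi_n-\pi\|_J\le\pi_0/2$,

$$\varepsilon_n:=\|\pi/\hat\pi_n-1\|_J\le2\|\hat\pi_n-\pi\|_J/\pi_0.\tag{11}$$

### 5.2. Proof of Theorem 1

Martingale differences are orthogonal, and $\sum_k\Phi^2(\cdot-k)$ is bounded. Hence

$$\sum_k\mathbb EM_k^2\le n\,\mathbb E\sum_k\xi_{1k}^2\le Cn\,\mathbb EW_1^2\le Cn.$$

Since $J$ is bounded, $B_k$ vanishes for all but $Ch^{-d}$ indices. Condition (R.2) says that $\mathbb EB_k^2/(n^2h^{d+2|\beta|})\le Ch^{-2d/\nu-2|\beta|}/n$. Now (1), (9) and (10) give

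$$\mathbb E\|\tilde g_n-g\|_2^2\le C\Big\{\frac{h^{-d-2|\beta|}}n+\frac{h^{-d-2d/\nu-2|\beta|}}n+h^{2s}\Big\},$$

which proves (i). Part (ii) follows from $2d/\nu\le d/2$, and part (iii) from the triangle inequality. $\square$

### 5.3. Proof of Theorem 2

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be adapted and square integrable, and let $t,\lambda>0$. Then*

$$\mathbb P\Big(\max_it\zeta_i\le1\ \text{ and }\ \sum_i(\zeta_i-\mathbb E_{i-1}\zeta_i)>\frac\lambda t+t\sum_i\mathbb E_{i-1}\zeta_i^2\Big)\le e^{-\lambda}.$$

**Proof.** Put $y_i=t\,\mathbb E_{i-1}\zeta_i+t^2\,\mathbb E_{i-1}\zeta_i^2$ and

$$\Lambda=\prod_i(1+t\zeta_i+t^2\zeta_i^2)e^{-y_i}.$$

Each factor is positive and has conditional mean $(1+y_i)e^{-y_i}\le1$, so $\mathbb E\Lambda\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\Lambda>e^\lambda$ on the stated event. Markov's inequality completes the proof. $\square$

By (S.1), $m_\rho(X_i)$ and $\mathbb E[W_i^2\mid\mathcal G_{i-1}]$ are bounded. By (S.2), $\|\bar f_n\|_\infty=O(1)$ a.s. Thus, almost surely and uniformly in $k$,

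$$|B_k|=O(nh^db_n),\qquad\sum_i\mathbb E_{i-1}|\xi_{ik}|^p\le Cn\int|\Phi(u/h-k)|^p\bar f_n(u)\,du=O(nh^d)\quad(p=1,2).\tag{12}$$

For every $\epsilon>0$, $\sum_i\mathbb P(|W_i|^\nu>\epsilon i)\le\mathbb E|W_1|^\nu/\epsilon<\infty$. The Borel–Cantelli lemma gives $\max_{i\le n}|W_i|=o(n^{1/\nu})$ a.s. By (S.3), almost surely for all large $n$, we then have $t_n|\xi_{ik}|\le1$ for all $i\le n$ and all $k$.

Apply Lemma 1 with $t=t_n$ and $\lambda=3\log n$ to the sequences $\xi_{ik}$, $-\xi_{ik}$ and $|\xi_{ik}|$, for each $k\in I_n$. Since $|I_n|=O(n)$, the exceptional probabilities total $O(n^{-2})$. Note that $\lambda/t_n=3nh^dt_n$. The Borel–Cantelli lemma and (12) give

$$\max_{k\in I_n}|M_k|=O(nh^dt_n),\qquad\max_{k\in I_n}\sum_i|\xi_{ik}|=O(nh^d)\quad\text{a.s.}\tag{13}$$

By (3) and (9), $\hat g_n-P_mg=\mathcal T_n(c_k)$ with

$$|c_k|\le|M_k|+|B_k|+\varepsilon_n\sum_i|\xi_{ik}|.$$

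Equations (10)–(13) give (6). The remaining assertions follow because $\mathbb E\tilde g_n=P_mg$. $\square$

### 5.4. Proof of Theorem 3

We use Brown's theorem [18], as stated in [19, Corollary 3.1]. For each $n$, let $\chi_1,\dots,\chi_n$ be square-integrable martingale differences. Suppose that $\sum_i\mathbb E_{i-1}\chi_i^2\to\sigma^2$ and that $\sum_i\mathbb E_{i-1}[\chi_i^2\mathbf 1\{|\chi_i|>\epsilon\}]\to0$ for every $\epsilon>0$, both in probability. Then $\sum_i\chi_i$ converges in law to $\mathcal N(0,\sigma^2)$.

Put

$$\zeta_i=(nh^d)^{-1/2}W_iK(x/h,X_i/h),\qquad\chi_i=\zeta_i-\mathbb E_{i-1}\zeta_i,\qquad S_n=\sum_i\chi_i.$$

Then $S_n=c_n(\tilde g_n-\bar g_n)(x)$ and $Q_n=\sum_i(\mathbb E_{i-1}\zeta_i)^2$. Moreover,

$$|\zeta_i|\le C(nh^d)^{-1/2}|\rho(Y_i)|\,\mathbf 1\{|X_i-x|\le Lh\}.\tag{14}$$

For large $n$, the functions $f$, $m_{\rho,1}$ and $m_{\rho,2}$ are bounded on this ball.

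*Reduction to $S_n$.* By (14), $\mathbb E\sum_i|\zeta_i|\le C(nh^d)^{1/2}$. Markov's inequality, (11) and (G.5) give

$$c_n|\hat g_n-\tilde g_n|(x)\le\varepsilon_n\sum_i|\zeta_i|=o_{\mathbb P}(1).$$

With (G.4), this shows that $c_n(\hat g_n-g)(x)=S_n+o_{\mathbb P}(1)$.

*Variance.* By (8) and (G.1),

$$V_n:=\sum_i\mathbb E_{i-1}\zeta_i^2=\int_{|v|\le L}\Big(\frac{m_{\rho,2}\,\bar f_n}\pi\Big)(x+hv)\,K(x/h,x/h+v)^2\,dv.$$

By (G.1) and (G.3), the first factor tends to $m_{\rho,2}(x)f(x)/\pi(x)$ in probability, uniformly in $v$. Hence $V_n\to\sigma^2$ in probability. The same formula with $f$ in place of $\bar f_n$ gives $\mathbb EV_n\to\sigma^2$.

*Lindeberg condition.* For $y\ge0$ and $1\le\eta<2$,

$$y^2\,\mathbf 1\{y^{2-\eta}\ge2\}\le2(y^2-y^\eta+2-\eta).\tag{15}$$

Indeed, $y^\eta\le y^2/2$ when the indicator equals one. Otherwise we need only that the right side is nonnegative. This is clear for $y\ge1$, and for $y<1$ it follows from $y^\eta-y^2\le(2-\eta)\,y\log(1/y)\le2-\eta$.

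Fix $\epsilon>0$ and $\eta$. Since $nh^d\to\infty$, (14) shows that for large $n$ the event $|\zeta_i|>\epsilon$ forces $|\rho(Y_i)|^{2-\eta}\ge2$. Therefore (14), (15) and continuity at $x$ give

$$\limsup_n\sum_i\mathbb E\big[\zeta_i^2\mathbf 1\{|\zeta_i|>\epsilon\}\big]\le C\{m_{\rho,2}(x)-m_{\rho,\eta}(x)+2-\eta\},$$

with $C$ independent of $\eta$. As $\eta\uparrow2$, the right side tends to zero by dominated convergence under the conditional law at $x$. So the left side is zero.

*Sufficiency.* Suppose that $Q_n\to0$ in probability. Then $\sum_i\mathbb E_{i-1}\chi_i^2=V_n-Q_n\to\sigma^2$ in probability. On $\{Q_n\le\epsilon^2\}$, every $|\mathbb E_{i-1}\zeta_i|$ is at most $\epsilon$, so

$$\mathbb E_{i-1}\big[\chi_i^2\mathbf 1\{|\chi_i|>2\epsilon\}\big]\le4\,\mathbb E_{i-1}\big[\zeta_i^2\mathbf 1\{|\zeta_i|>\epsilon\}\big].$$

The sum of the right sides tends to zero in mean, and Brown's theorem gives (7).

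*Necessity.* If (7) holds, then $S_n$ has the same limit law. By Fatou's lemma,

$$\sigma^2\le\liminf_n\mathbb ES_n^2=\liminf_n(\mathbb EV_n-\mathbb EQ_n)=\sigma^2-\limsup_n\mathbb EQ_n.$$

Hence $\mathbb EQ_n\to0$.

Finally, if the $f_i$ are uniformly bounded near $x$, then (14) gives $\max_i|\mathbb E_{i-1}\zeta_i|=O((h^d/n)^{1/2})$ a.s. Thus $Q_n=O(h^d)$ a.s. $\square$

## 6. Counterexamples

Throughout this section, $d=1$ and $\omega$ is a uniformly distributed 2-adic integer. Each process is a stationary function of the ergodic rotation $\omega\mapsto\omega+1$ and of an independent i.i.d. sequence, so it is strictly stationary and ergodic. When $Y_i$ records a nonatomic random element, we code it as a uniform real variable; $(X_i,Y_i)$ then has a density. We also use the fact that the kernel $K_0$ corresponding to $\beta=0$ satisfies $\int K_0(y,v)\,dv=1$ [4, Corollary 8.1].

The first two examples use an explicit case of slow convergence in the ergodic theorem [20]. Let $(\omega+i)_k$ be the coefficient of $2^k$ in $\omega+i$, and put

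$$z_i=\frac12\sum_{k\ge1}k^{-2}(-1)^{(\omega+i)_k},\qquad\bar z_n=\frac1n\sum_{i=1}^nz_i.$$

Then $|z_i|<1$, $\mathbb Ez_i=0$, and for $n\ge2$,

$$|\bar z_n|\le C/\log n,\qquad\mathbb P\big(|\bar z_n|\ge c/\log^2n\big)\ge1/4.\tag{16}$$

The first bound holds because the $k$th sign has partial sums of size at most $\min(n,2^k)$. For the second, choose $k$ with $2n\le2^k<4n$. With probability at least $1/2$, the digits of $\omega+i$ of index at least $k$ are constant for $1\le i\le n$. Flipping digit $k$ of $\omega+1$ preserves both the law and this event, and on this event it changes $\bar z_n$ by $k^{-2}$.

In Examples 1 and 2, $f$ is a smooth compactly supported density with $f(0)>0$. We take $m=\lfloor\frac14\log_2n\rfloor$ unless stated otherwise. Condition (U.4) of [1] then holds for $\beta\le1$, with $\nu=12$ and $T_n=n^{1/4}$.

**Example 1 (the past cannot be dropped from (A.1)).** Let $X_i$ have density $f$ and let $Y_i$ be uniform on $[-1,1]$, all independent of each other and of $\omega$. Take $\rho=\operatorname{sign}$ and $\beta=0$, so that $g=0$. Given all these variables, let the $\delta_i$ be independent with success probabilities $(1+z_i\rho(Y_i))/2$.

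Then $\mathbb P(\delta_i=1\mid X_i,Y_i)=1/2$ and $\Delta_n=0$, and the printed hypotheses of [1, Theorem 1(i)–(ii)] hold. However, $\mathbb E[\tilde g_n\mid\omega]=\bar z_nP_mf$. By (16), the risk is at least $c(\log n)^{-4}$ for large $n$, for every choice of $m(n)\to\infty$. This contradicts the polynomial rate.

The $\delta_i$ are i.i.d. fair bits. A uniform smoothing kernel of bandwidth $\operatorname{diam}J$ makes $\hat\pi_n$ their sample mean. The printed hypotheses of [1, Theorem 2] therefore hold with $a_n=b_n=(\log n/n)^{1/2}$. Given $\omega$, $\tilde g_n(0)$ has variance $O(1/(nh))$, and $\hat g_n=\tilde g_n/(2\hat\pi_n)$. Hence $|\hat g_n(0)|\ge c/\log^2n$ with probability at least $1/4-o(1)$, which contradicts (6).

**Example 2 (consistency needs the bound to vanish).** Take $\beta=1$, $\rho\equiv1$ and $\delta_i\equiv1$, so that $\hat\pi_n=\pi=1$. Let $p$ be odd and continuous, with $|p|\le f$ and $p(u)=c\sqrt u$ for small $u\ge0$. Given $\omega$, let the $X_i$ be independent with densities $f+z_ip$, and let $Y_i$ record $\omega+i$.

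Then $\Delta_n=(\bar z_n-z_1/n)p$. The printed hypotheses of [1, Theorem 2] hold with $b_n=1/\log n$, and $P_mg\to g$ uniformly. By (10) and (13), the martingale part of (9) tends to zero uniformly near $0$. For fixed $y>L$ and large $n$, integration by parts gives

$$\mathcal T_n(B_k)(hy)=\frac c2\,(\bar z_n-z_1/n)\,h^{-1/2}\int K_0(y,v)v^{-1/2}dv.$$

The integral equals $y^{-1/2}(1+O(1/y))$, which is nonzero for large $y$. By (16), the error at $hy$ exceeds $cn^{1/8}/\log^2n$ with probability at least $1/4-o(1)$. So uniform consistency fails.

**Example 3 ($Q_n\to0$ is not automatic).** Take $\beta=0$, $x=0$, $\rho\equiv1$, $\delta_i\equiv1$ and $m=\lfloor\frac25\log_2n\rfloor$. We make visits near $0$ predictable one step ahead, while keeping their number nearly deterministic.

*Construction.* For each $k\ge0$, cut $\mathbb Z$ into blocks of length $4^k$, starting at the times $i$ with $\omega+i\equiv0\pmod{4^k}$. In each block mark $2^k$ sites uniformly at random, independently over blocks and over $k$. Let $A_{ik}$ indicate that $i$ is marked in layer $k$. Put

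$$\ell_i=\max\{k:A_{ik}=1\},\qquad X_i=2^{-\ell_i}U_i,$$

where the $U_i$ are i.i.d. with density $\gamma(v)=c_0(1-|\log_2|v||)_+$. Note that $\sum_{k\ge0}\gamma(2^ku)\le c_0$, with equality for $0<|u|\le1$.

Let the $e_{ik}$ be independent fair bits. The response $Y_i$ records $\omega+i$ and, for every $k\ge1$, the three bits

$$A_{ik},\qquad e_{ik},\qquad A_{i+1,k}+e_{i-4^k/2,\,k}\pmod 2.$$

*Conditional densities.* Put $q_{ik}=\mathbb E_{i-1}A_{ik}$, so that $q_{i0}=1$. The third bit is a one-time pad, and its key lies in the sample only after time $4^k/2$. Thus, for $k\ge1$,

$$q_{ik}=\frac{2^k-H}{4^k-N}\quad\text{if }i-1\le4^k/2,\qquad q_{ik}=A_{ik}\quad\text{otherwise}.$$

Here $N$ is the number of sites of the block of $i$ that lie in $[1,i-1]$, and $H$ is the number of these that are marked. The layers are conditionally independent given $\mathcal F_{i-1}$, so

$$f_i(u)=\sum_kw_{ik}2^k\gamma(2^ku),\qquad w_{ik}=q_{ik}\prod_{j>k}(1-q_{ij}).$$

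We have $w_{ik}\le q_{ik}$ and $\mathbb Ew_{ik}=2^{-k}\prod_{j>k}(1-2^{-j})\ge2^{-k}-4^{-k}$. Hence $f(u)=c_0+O(|u|)$. For fixed $i$, $2^kw_{ik}\to1$ as $k\to\infty$, so $f_i$ is continuous once we set $f_i(0)=c_0$.

We claim that

$$\sum_{i\le n}q_{ik}\le7n2^{-k},\qquad\mathbb E\Big|\sum_{i\le n}(q_{ik}-2^{-k})\Big|\le C\min(n,4^k)\,2^{-3k/2}.\tag{17}$$

In the first regime, $q_{ik}\le2\cdot2^{-k}$. Given $\omega$, $H$ is hypergeometric with mean $N2^{-k}$ and variance at most $2^k$, so $\mathbb E|q_{ik}-2^{-k}|\le2\cdot2^{-3k/2}$. This regime contains at most $\min(n,4^k)$ terms.

The second regime occurs only if $n>4^k/2$. It meets at most $5n4^{-k}$ blocks, each with $2^k$ marks. Complete blocks contribute nothing to the centered sum, and each of at most two incomplete blocks contributes at most $2^{k/2}$ in mean absolute value. This proves (17).

*The hypotheses hold.* The first bound in (17) gives $\bar f_n\le7c_0$, as required in (CLT.3). The second gives

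$$\alpha_k:=\mathbb E\Big|\frac1n\sum_{i\le n}(w_{ik}-\mathbb Ew_{ik})\Big|\le C\{\min(1,4^k/n)\,2^{-3k/2}+4^{-k}\}.$$

On $|u|\le Mh$, only the indices $k\ge m-C$ contribute to $\Delta_n$, where $C$ depends on $M$. Summing over these indices,

$$\mathbb E\sup_{|u|\le Mh}|\Delta_n(u)|\le C\sum_k2^k\alpha_k=O(h^{1/2}),\qquad\mathbb E\int_{|u|\le Mh}|\Delta_n|\le\sum_k\alpha_k=O(n^{-3/4}).$$

The first estimate gives (G.3). The second gives

$$c_n\,\mathbb E|\bar g_n(0)-P_mf(0)|=O\big((n/h)^{1/2}n^{-3/4}\big)=O(n^{-1/20}).$$

Also $c_n|P_mf(0)-f(0)|=O(c_nh)=O(n^{-1/10})$. The phase is zero, $\hat\pi_n=\pi=1$, and the response conditions are trivial. Thus (A.1) and all the printed hypotheses of [1, Theorem 3] hold.

*The conclusion fails.* We have $K_0(0,0)=\sum_k\phi(-k)^2>0$. By continuity, there is $k_0$ such that $K_0(0,v)\ge c$ for $|v|\le2^{1-k_0}$. Take $k=m+k_0$, so that $4^k=o(n)$.

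For $i-1>4^k/2$, the event $\{A_{ik}=1\}$ belongs to $\mathcal F_{i-1}$, has probability $2^{-k_0}h$, and forces $|X_i|\le2^{1-k_0}h$. On this event, $\mathbb E_{i-1}K_0(0,X_i/h)\ge c$. Hence $\liminf_n\mathbb EQ_n\ge c^22^{-k_0}>0$, and Theorem 3 shows that (7) fails.

## References

1. Bouzebda, S.; Didi, S. Inverse-probability-weighted wavelet estimation of regression derivatives under missing-at-random responses for stationary ergodic processes. MDPI, published 5 August 2026.
2. Kerkyacharian, G.; Picard, D. Density estimation in Besov spaces. *Statist. Probab. Lett.* **1992**, *13*, 15–24.
3. Prakasa Rao, B.L.S. Nonparametric estimation of the derivatives of a density by the method of wavelets. *Bull. Inf. Cybern.* **1996**, *28*, 91–100.
4. Härdle, W.; Kerkyacharian, G.; Picard, D.; Tsybakov, A. *Wavelets, Approximation, and Statistical Applications*; Springer: New York, 1998.
5. Giné, E.; Nickl, R. Uniform limit theorems for wavelet density estimators. *Ann. Probab.* **2009**, *37*, 1605–1646.
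6. Wu, W.B.; Mielniczuk, J. Kernel density estimation for linear processes. *Ann. Statist.* **2002**, *30*, 1441–1459.
7. Laïb, N.; Louani, D. Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties. *J. Multivariate Anal.* **2010**, *101*, 2266–2281.
8. Bouzebda, S.; Didi, S. Multivariate wavelet density and regression estimators for stationary and ergodic discrete time processes: Asymptotic results. *Comm. Statist. Theory Methods* **2017**, *46*, 1367–1406.
9. Didi, S.; Bouzebda, S. Wavelet estimation of partial derivatives in multivariate regression under discrete-time stationary ergodic processes. *Mathematics* **2025**, *13*, 1587.
10. Rubin, D.B. Inference and missing data. *Biometrika* **1976**, *63*, 581–592.
11. Horvitz, D.G.; Thompson, D.J. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **1952**, *47*, 663–685.
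12. Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **2012**, *48*, 1148–1185.
13. Wang, H.; Ramdas, A. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* **2023**, *163*, 168–202.
14. Fan, X.; Grama, I.; Liu, Q. Exponential inequalities for martingales with applications. *Electron. J. Probab.* **2015**, *20*, 1–22.
15. Meyer, Y. *Wavelets and Operators*; Cambridge University Press: Cambridge, 1992.
16. Einmahl, U.; Mason, D.M. Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **2005**, *33*, 1380–1403.
17. Wang, Q.; Chan, N. Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression. *Bernoulli* **2014**, *20*, 207–230.
18. Brown, B.M. Martingale central limit theorems. *Ann. Math. Statist.* **1971**, *42*, 59–66.
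19. Hall, P.; Heyde, C.C. *Martingale Limit Theory and Its Application*; Academic Press: New York, 1980.
20. Krengel, U. On the speed of convergence in the ergodic theorem. *Monatsh. Math.* **1978**, *86*, 3–6.
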